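# Online Tree Prediction without Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider a tree $T$ whose nodes $1,\dots,n$ carry hidden labels $\boldsymbol y\in\{-1,+1\}^n$. A learner who knows $T$ is shown the nodes in an arbitrary order $i_1,\dots,i_n$. At step $t$ it predicts $y_{i_t}$ and is then told the true value. An edge joining two different labels is a *$\phi$-edge*, and the number $\Phi_T(\boldsymbol y)$ of such edges is the *cutsize*. The aim is to make few mistakes whenever the cutsize is small.

One way to make $\mathcal O(1+\Phi_T(\boldsymbol y)\log n)$ mistakes is to flatten $T$ into a line and use the nearest neighbor rule [6]. Another is due to Fakcharoenphol and Kijsirikul [5]. They join each new node to an earlier one by low-congestion routing [1], and charge each mistake to a $\phi$-edge on the route. Both bounds keep the factor $\log n$ even when the uniformly labelled regions of $T$ have small diameter.

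Cesa-Bianchi, Gentile and Vitale [2, Theorem 1] announced a bound in which the diameters of these regions replace $n$. Their subsequent paper [3] presents TreeOpt, which is optimal up to a constant factor on every tree. This guarantee is also attained by Shazoo [8] and by the Ising-model algorithm of [7]. All three methods are based on minimum cuts consistent with the observed labels. In particular, TreeOpt and Shazoo use such cuts to estimate the labels of *forks*, the unrevealed nodes at which the paths between revealed nodes branch. Their analysis must therefore control the errors of these estimates.

This note proves the theorem of [2] with an algorithm that computes no cuts. Each fork or revealed node simply stores the label observed on the last step that used it. The analysis consists of one halving argument and a count of the wrong stored labels. The set of nodes we maintain comes from [3, 8], the charging of routes to $\phi$-edges from [5], and the halving argument adapts the analysis of nearest neighbor on a line (see [4, 6]). The ingredient we have not seen in earlier work on this problem is the overwriting rule and its accounting. No outside result is needed. We also show that the same algorithm has the optimality property first obtained in [3].

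## 2 Prediction on a tree

Deleting the $\phi$-edges splits $T$ into a set $\mathcal C$ of subtrees, called *clusters*. For $C\in\mathcal C$, write $d_C$ for its diameter and $\Phi_C(\boldsymbol y)$ for the number of $\phi$-edges with an endpoint in $C$, and put $D_{\mathcal C}=\max_C d_C$. The path from $u$ to $v$ is denoted by $[u,v]$, and its number of edges by $d(u,v)$. Logarithms are in base 2.

**Theorem 1** *There is a deterministic algorithm which, for every tree $T$ with $n$ nodes, every labelling and every order of presentation, makes at most*

$$1+3\sum_{C\in\mathcal C}\Phi_C(\boldsymbol y)\log(2d_C+2)\;\le\;1+6\,\Phi_T(\boldsymbol y)\log(2D_{\mathcal C}+2)$$

*mistakes. It uses $\mathcal O(n)$ space and $\mathcal O(n)$ time per label.*

This is the bound $\mathcal O\big(\sum_C\Phi_C(\boldsymbol y)\log d_C\big)$ of [2] with explicit constants. The shift inside the logarithm covers clusters of diameter 0 or 1, and the additive 1 covers the first prediction. Both are unavoidable, and both are implicit in [2].

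**The algorithm.** Let $H_t$ be the smallest subtree containing $i_1,\dots,i_t$. The algorithm *marks* certain nodes, and each marked node $u$ holds a *guess* $g(u)$. At step 1 it predicts $+1$, marks $i_1$, and sets $g(i_1)=y_{i_1}$. At each step $t\ge2$ it does the following.

1. Let $j_t$ be the node of $H_{t-1}$ closest to $i_t$, and let $k_t$ be any marked node closest to $j_t$.
2. Predict $g(k_t)$.
3. On receiving $y_{i_t}$, mark $i_t$ and $j_t$, and set $g(i_t)=g(j_t)=g(k_t)=y_{i_t}$.

The three nodes need not be distinct. The guess at $k_t$ is overwritten even if the true label of $k_t$ is known.

The tree $H_t$ arises from $H_{t-1}$ by attaching the path $[i_t,j_t]$, and both ends of this path get marked. By induction, at the end of step $t$,

$$\text{all marked nodes lie in }H_t,\text{ and every unmarked node of }H_t\text{ has degree two in }H_t.\tag{1}$$

The *route* of step $t\ge2$ is the directed path $[i_t,k_t]$. It consists of $[i_t,j_t]$, whose edges are outside $H_{t-1}$, followed by $[j_t,k_t]$, which lies in $H_{t-1}$. Routes do not depend on the labels, and we need just one fact about them.

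**Lemma 1** *Let $(u,v)$ be an edge of $H_s$, and let $w$ be a node on $u$'s side of this edge that is marked by the end of step $s$. Then at most $\log d(w,v)$ routes after step $s$ traverse the edge from $u$ to $v$.*

**Proof:** Let $t>s$ be the next step whose route does so. The edge belongs to $H_{t-1}$, so it lies on $[j_t,k_t]$. The nodes of $[j_t,u]$ are strictly closer to $j_t$ than $k_t$ is. Hence they are unmarked when step $t$ begins, and by (1) they have degree two in $H_{t-1}$.

The path $[v,w]$ lies in $H_{t-1}$, moves first to $u$, and ends at a marked node. It can neither stop nor branch off along $[u,j_t]$, so it passes through $j_t$. By the choice of $k_t$,

$$d(w,v)=d(w,j_t)+d(j_t,v)\;\ge\;d(k_t,j_t)+d(j_t,v)\;\ge\;2\,d(j_t,v).$$

Now $j_t$ is on $u$'s side and is marked at step $t$, so it can take over the role of $w$. Each traversal thus at least halves a distance that never falls below 1. □

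**Proof of Theorem 1:** Call a step $t\ge2$ *crossing* if its route contains a $\phi$-edge, and *quiet* otherwise. Let $N$ be the number of crossing steps and $M$ the number of mistakes.

A guess is *wrong* if $g(u)\ne y_u$. No guess is wrong after step 1, and a crossing step creates at most two wrong guesses, at $j_t$ and $k_t$. On a quiet step the nodes $i_t,j_t,k_t$ have the same label, so every guess written is right. If a quiet step is a mistake, then $g(k_t)$ was wrong and has just been repaired. There are therefore at most $2N$ mistakes on quiet steps, and

$$M\le 1+3N.\tag{2}$$

Charge each crossing step to the first $\phi$-edge on its route, directed as the route traverses it. Fix a directed $\phi$-edge $(u,v)$, let $C$ be the cluster of $u$, and let $s$ be the first step charged to $(u,v)$, if there is one. Then $(u,v)$ is in $H_s$ and $i_s\in C$, so $d(i_s,v)\le d_C+1$. By Lemma 1 with $w=i_s$, at most $1+\log(d_C+1)$ steps are charged to $(u,v)$ in all. Exactly $\Phi_C(\boldsymbol y)$ directed $\phi$-edges leave $C$, whence

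$$N\le\sum_{C\in\mathcal C}\Phi_C(\boldsymbol y)\log(2d_C+2).$$

Together with (2) and $\sum_C\Phi_C(\boldsymbol y)=2\Phi_T(\boldsymbol y)$, this gives the mistake bounds.

Besides $T$, the algorithm keeps three bits per node: its mark, its guess, and its membership in $H_t$. Two breadth-first searches find $[i_t,j_t]$ and $k_t$. The space and the time per label are thus $\mathcal O(n)$. □

The proof of the main theorem is now complete. It never uses that there are only two labels, so the mistake bound holds for any label set.

We next compare the algorithm with a lower bound of the kind given in [2, Theorem 2]. A *line decomposition* of $T$ is a sequence of paths $L$, with $\ell_L\ge1$ edges each, that partition the edges of $T$. Each path after the first must meet the union of its predecessors exactly in one of its own endpoints. For an integer $K\ge1$, define

$$B(T,K)=\max\sum_{L:\,\phi_L\ge1}\phi_L\log\Big(1+\frac{\ell_L}{\phi_L}\Big).$$

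The maximum ranges over line decompositions and over integers $0\le\phi_L\le\ell_L$ with $\sum_L\phi_L\le K$.

**Theorem 2** *Let $T$ have at least two nodes, and let $K\ge1$. On labellings of cutsize at most $K$, the algorithm above makes at most $1+15B(T,K)$ mistakes, while every deterministic algorithm can be forced to make at least $B(T,K)/2$.*

**Proof:** For the upper bound, observe that the paths $[i_s,j_s]$ having at least one edge form a line decomposition. Fix one of them, $L=[i_s,j_s]$, with $\ell$ edges of which $\phi\ge1$ are $\phi$-edges. For a directed $\phi$-edge $(u,v)$ of $L$, let $r_{uv}$ be the number of nodes of $L$ in the cluster of $u$. In each of the two directions along $L$, these numbers sum to at most $\ell$.

Charge the crossing steps as before. No step before $s$ is charged to an edge of $L$. Let $t$ be the first step after $s$ charged to $(u,v)$, if there is one. The proof of Lemma 1, applied to the endpoint $w$ of $L$ on $u$'s side, shows that $j_t$ lies on $L$. Since $[j_t,u]$ contains no $\phi$-edge, $d(j_t,v)\le r_{uv}$. By Lemma 1 with $w=j_t$, at most $1+\log r_{uv}$ steps after $s$ are charged to $(u,v)$. Counting step $s$ as well and using concavity, the edges of $L$ receive at most

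$$1+2\phi\Big(1+\log\frac{\ell}{\phi}\Big)\le5\phi\log\Big(1+\frac{\ell}{\phi}\Big)$$

charges. Hence $N\le5B(T,K)$, and (2) gives the upper bound.

For the lower bound we follow the line-by-line strategy sketched in [2]. Take a decomposition and integers attaining $B(T,K)$. The adversary labels one endpoint of the first line $+1$. It then treats the lines in order, each starting from its endpoint whose label is already fixed.

If $\phi_L\ge1$, put $q=\lfloor\log(1+\ell_L/\phi_L)\rfloor\ge1$, and lay out $\phi_L$ consecutive blocks of $2^q-1$ edges along $L$. When a block is reached, only its first node has a fixed label. Consider the $2^q$ labellings of the block in which the first $p$ nodes have this label and the rest have the opposite one, for $1\le p\le2^q$. The adversary performs a binary search on $p$, always contradicting the prediction. This forces $q$ mistakes and creates at most one $\phi$-edge.

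Nodes of $L$ outside the blocks copy the label of their predecessor, and all nodes not yet presented are shown at the very end. The cutsize is at most $K$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, there are at least $B(T,K)/2$ mistakes. □

As $B(T,K)\ge1$, the algorithm is optimal among deterministic algorithms, up to an absolute constant factor, for each such $T$ and $K$. It does not need to know $K$.

Finally, Lemma 1 also yields a fast implementation. Root $T$ at $i_1$ and keep adjacency lists for $H_t$. Find $j_t$ by climbing from $i_t$. If $j_t$ is unmarked, find $k_t$ by walking along $H_{t-1}$ at equal speed in the two directions given by (1). A step then costs a constant plus time proportional to the length of its route. By Lemma 1, each edge lies on at most $2(1+\log D_T)$ routes, where $D_T$ is the diameter of $T$. All $n$ predictions together therefore take time $\mathcal O\big(n\log(2+D_T)\big)$.
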